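# Rounding invariant uniform flows in symmetric networks, with the exact edge-forwarding index of the butterfly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study integral uniform flows in a vertex-transitive, orbit proportional (for instance, edge-transitive) graph with $N$ vertices, valency $k$ and diameter $D$. Suppose the graph is bipartite and $N\ge CkD^4\log^2N$ for a large absolute constant $C$. We assign one shortest path to every ordered pair of vertices so that each edge load differs by less than 2 from its value in the optimal invariant fractional flow. The edge-forwarding index is then the fractional optimum rounded up if $k$ is even, and at most one more if $k$ is odd. An error of at most 2 is also obtained for non-bipartite graphs with sufficiently many opposite edges. Finally, we determine the edge-forwarding index of the wrapped butterfly exactly in every dimension $n\ge3$.

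## 1 Introduction

A uniform flow in a graph $G=(V,E)$ sends one unit between every ordered pair of vertices. Its congestion is the largest load of an edge. The least possible congestion is denoted by $\mu_G$. If every pair must use a single path, the least congestion is the *edge-forwarding index* $\pi(G)$ of Heydemann, Meyer and Sotteau [9].

Shahrokhi and Székely [18, Theorems 1 and 2] constructed, for any $\Gamma<Aut(G)$, a $\Gamma$-invariant uniform flow on shortest paths. It uses at most $|\Gamma_{ab}|$ paths from $a$ to $b$, where $\Gamma_{ab}$ is the stabilizer of both vertices, and it is optimal when $G$ is $\Gamma$-orbit proportional. Optimality is thus helped by a large group, while integrality is guaranteed only when the stabilizers $\Gamma_{ab}$ are trivial. Both requirements are met in orbital regular graphs [19] and in certain Cayley graphs [14, 18]; see [22] for a survey.

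For other graphs one can round the fractional flow. If the diameter is $D$, the theorem of Karp et al. [12] adds at most $D$ to the congestion. The recent proof of the Komlós conjecture by Guo, Fang and Lu [8], combined with binary rounding [13], reduces this to $O(\sqrt D)$. We know of no better general bound for edge-transitive graphs.

In Section 3 we state our main result (Theorem 1), which makes no assumption on stabilizers. It applies to vertex-transitive, orbit proportional graphs whose order is large compared with the valency, the diameter and the reciprocal of a density $\delta$ defined below. It gives *one* path per pair with an additive error of at most 2. In bipartite graphs $\delta\ge1/(2D)$ holds automatically, and the parities of the loads can be prescribed. This yields $\pi(G)=\lceil\mu_G\rceil$ when the valency is even (Theorem 2). These are existence results, and the flows need not be invariant.

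Sections 4 and 5 contain the proof. We reserve small rerouting devices in advance and use them to cancel the rounding error, as in the absorption method [17]. The devices come from the Djoković–Winkler relation on edges [7]. They are sampled by effective resistance estimates in the manner of [20], and the remaining flow is rounded by vector balancing [1]. Resistances and vector balancing were combined for graph sparsification in [2].

Section 6 concerns the butterfly $BB_n$, which is not orbit proportional for its usual group. The formula $\pi(BB_n)=\frac54n^22^{n-1}(1+o(1))$ of [18, Theorem 4] is the best we know of; the directed butterfly is treated in [10]. We find the exact value for every $n\ge3$, and the second term of its expansion.

Section 7 applies Theorem 2 to a conjecture from [9] (see [22, Conjecture 2.12]). It asserts that every distance-transitive graph has an integral flow on shortest paths whose congestion is the average edge load rounded up. We prove it for all but finitely many bipartite distance-transitive graphs with even valency $k\ge4$ and diameter at least 6.

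## 2 Definitions

Graphs are finite, simple and connected. We write $N=|V|\ge2$, let $L(s,t)$ be the length of a shortest $st$ path, and set $L=\sum_{(s,t)}L(s,t)$. Edges and paths are identified with their incidence vectors in $\mathbb R^E$. The load of an edge $e$ under a flow $f$ is $f(e)$, and $f$ also denotes the vector of loads. Logarithms are natural unless a base is shown.

Let $\Gamma<Aut(G)$ be vertex-transitive, with edge orbits $E_i$. Each vertex meets $k_i=2|E_i|/N$ edges of $E_i$, and the valency is $k=\sum k_i$. Following [18], $G$ is $\Gamma$-*orbit proportional* if $|P\cap E_i|\le|P'\cap E_i|$ for all $i$, whenever $P$ is a shortest path and $P'$ is any path with the same ends. This always holds if $\Gamma$ is edge-transitive. In Sections 2–5 we assume that $G$ is $\Gamma$-orbit proportional.

For an unordered pair $\tau=\{s,t\}$ of distinct vertices, let $\Pi_\tau$ be the convex hull of the shortest $st$ paths, and let $\varphi_\tau=\varphi_{st}$ be their average. Put $f^*=2\sum_\tau\varphi_\tau$. This is the load vector of every $\Gamma$-invariant uniform flow on shortest paths. It is constant on each orbit, and no uniform flow puts a smaller total load on any orbit. Hence $\mu_G=\max_ef^*(e)$, which is $L/|E|$ if $\Gamma$ is edge-transitive. By vertex transitivity, the total load on $E_i$ is an integer multiple of $N$. Therefore
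$$k_if^*(e)\in\mathbb Z\quad\text{and}\quad f^*(e)\le N^2D/|E_i|\qquad(e\in E_i).\tag{1}$$

Two distinct edges are *opposite* if they can be written as $e=ss'$ and $e'=tt'$ with
$$L(s,t)=L(s',t')=L(s,t')+1=L(s',t)+1.\tag{2}$$
Let $H$ be the graph with vertex set $E$ that joins opposite edges. Its components are called *classes*. Let $\delta$ be the largest number such that, for all $i$, each edge of $E_i$ is equal or opposite to at least $\delta|E_i|$ edges of $E_i$.

A set $Z\subseteq E$ is *even* if every vertex meets an even number of its edges. The even sets form the cycle space over $GF(2)$.

## 3 Integral flows and graph symmetries

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\Gamma$ be vertex-transitive, let $G$ be $\Gamma$-orbit proportional, and assume that*
$$N\ge Ck(D/\delta)^2\log^2N.$$

*(i) There is an integral uniform flow $f$ on shortest paths with $|f(e)-f^*(e)|\le2$ for every edge $e$. In particular, $\pi(G)\le\mu_G+2$.*

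*(ii) If $G$ is bipartite and $Z$ is any even set, then $f$ can be chosen so that $|f(e)-f^*(e)|<2$ for every $e$, and $f(e)$ is odd exactly when $e\in Z$.*

The evenness of $Z$ is necessary, since in any integral uniform flow the loads around a vertex have an even sum.

We first record three properties of opposite edges. The third is due to Graham and Winkler [7].

**Lemma 1** *(i) Opposite edges lie in the same orbit.*

*(ii) If $G$ is bipartite, then $\delta\ge1/(2D)$.*

*(iii) If $G$ is bipartite, then two shortest paths with the same ends have equally many edges in each class.*

**Proof.** (i) In the notation of (2), let $A$ be a shortest $s't$ path and $B$ a shortest $st'$ path. Then $e+A$ and $B+e'$ are shortest $st$ paths, while $e+B$ and $A+e'$ are shortest $s't'$ paths. By orbit proportionality,
$$(e+A-B-e')+(e+B-A-e')=2(e-e')$$
has sum zero on every orbit.

(ii) Let $e=ss'\in E_i$. The function $x\mapsto L(s,x)-L(s',x)$ takes only the values $\pm1$. Its sum is zero by vertex transitivity, so it divides $V$ into equal halves.

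Let $t't$ be an edge with $t'$ closer to $s$ and $t$ closer to $s'$. Then $L(s',t)+1=L(s,t)\le L(s,t')+1$, and symmetrically. So (2) holds, and the cut between the halves consists of $e$ and edges opposite to $e$. The cut carries at least $N^2/2$ units of $f^*$. By (i) and (1), it has at least $|E_i|/(2D)$ edges.

(iii) Orient two shortest paths $P,P'$ from their common first vertex to their common last vertex. For oriented edges $e=uv$ and $e'=xy$ put
$$\sigma(e,e')=\tfrac12\big(L(u,y)+L(v,x)-L(u,x)-L(v,y)\big).$$
This is symmetric. By the description of the cut above, it vanishes unless the edges are equal or opposite. For $e\in P$ the sum $\sum_{e'\in P'}\sigma(e,e')$ telescopes to 1, and the same holds with the paths exchanged. Thus, for a class $F$, both $|P\cap F|$ and $|P'\cap F|$ equal the sum of $\sigma$ over $(P\cap F)\times(P'\cap F)$. □

**Theorem 2** *Let $G$ be bipartite and $\Gamma$-orbit proportional, with $\Gamma$ vertex-transitive and $N\ge4CkD^4\log^2N$. Then*
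$$\lceil\mu_G\rceil\le\pi(G)\le2\lceil\mu_G/2\rceil,$$
*and $\pi(G)=\lceil\mu_G\rceil$ if $k$ is even. The upper bounds are achieved on shortest paths. If moreover $\Gamma$ is edge-transitive and $L/|E|$ is an integer, then some integral uniform flow on shortest paths loads all edges equally.*

**Proof.** Theorem 1(ii) applies by Lemma 1(ii). Taking $Z=\emptyset$ gives even loads smaller than $\mu_G+2$, hence at most $2\lceil\mu_G/2\rceil$. If $k$ is even we may also take $Z=E$, which gives odd loads smaller than $\mu_G+2$. The choice with the parity of $\lceil\mu_G\rceil$ has congestion at most $\lceil\mu_G\rceil$.

For the last claim, $kL/|E|=2L/N$ is even. So if $L/|E|$ is odd, then $k$ is even. In either case we can give all loads the parity of $L/|E|$, and they must then equal $L/|E|$. □

For example, the incidence graph of $PG(2,q)$ has $k=q+1$, $D=3$ and $L/|E|=10q-4+6/(q+1)$. Its edge-forwarding index is therefore $10q-3$ for all large odd prime powers $q$.

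For a non-bipartite example, take the Johnson graph $J(v,d)$. Any two edges that exchange the same two elements are opposite, so $\delta\ge1/\binom v2$. For large $v$ and $6\le d\le v/2$, Theorem 1(i) gives $0\le\pi(J(v,d))-\frac2v\binom vd\le2$.

## 4 The structure of switches and lenses

In this section and the next we assume the hypotheses of Theorem 1. Constants implied by $O(\cdot)$ are absolute. We take $C$ sufficiently large, which also makes $N$ large. Put
$$\rho=\frac{k}{\delta^2N},\qquad\eta=D^2\rho,\qquad K=\lceil4\log N\rceil,\qquad h=\frac1{2K}.$$
Then $K\eta\log N=O(1/C)$. A vector $v\in\mathbb R^E$ is *short* if $\|v\|_1\le4D$. We write $M\succeq M'$ if $M-M'$ is positive semidefinite.

There are two kinds of *gadgets*. Each gadget $g$ has a set $T(g)$ of vertex pairs which it *covers*, two vectors $c_g$ and $b_g$, and a weight $p_g$.

A *switch* is an unordered pair of opposite edges $e=ss'$, $e'=tt'$ in some $E_i$, labeled as in (2). We set
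$$T(g)=\{\{s,t\},\{s',t'\}\},\quad c_g=\varphi_{s't}+\varphi_{st'}+e+e',\quad b_g=e-e',\quad p_g=\frac1{60kk_i}.$$
The sign of $b_g$ is fixed arbitrarily.

*Lenses* are defined only for bipartite $G$. Fix a breadth-first tree with root $s_0$. Let $xy$ be a non-tree edge, with $y$ the end farther from $s_0$. Let $P$ be the tree path to $y$, and let $P'$ be the tree path to $x$ followed by $xy$. Both are shortest paths. For each $\gamma\in\Gamma$ there is a lens $g=(\gamma,xy)$, with
$$T(g)=\{\{\gamma s_0,\gamma y\}\},\quad c_g=\tfrac12\gamma(P+P'),\quad b_g=0,\quad p_g=\frac N{60k|\Gamma|}.$$
Its *cycle* is $2c_g$ modulo 2. For fixed $\gamma$, these are the fundamental cycles of a spanning tree, so they form a basis of the cycle space.

For every gadget,
$$c_g\pm b_g\in\sum_{\tau\in T(g)}\Pi_\tau.\tag{3}$$
For switches this follows from the four paths in the proof of Lemma 1(i). A given pair is covered by at most $k_i^2$ switches from $E_i$, and by at most $2k|\Gamma|/N$ lenses. Hence
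$$\sum_{g:\,\tau\in T(g)}p_g\le\frac1{20}\qquad\text{for every }\tau.\tag{4}$$

Define two matrices, where $F$ runs over the classes:
$$J=\sum_F\frac{\mathbf 1_F\mathbf 1_F^T}{\rho|F|^2},\qquad Q=J+\sum_gp_gb_gb_g^T.$$
Let $\bar\lambda_F$ denote the mean of a vector $\lambda$ on $F$. The vector $J\lambda$ has the constant value $\bar\lambda_F/(\rho|F|)$ on $F$. Since $|F|\ge\delta N/2$ and $\delta\le1$,
$$\|J\lambda\|_\infty\le2\|\lambda\|_\infty/k.\tag{5}$$

**Lemma 2** *$Q$ is positive definite, and $v^TQ^{-1}v=O(\eta)$ for every short $v$.*

**Proof.** A class $F\subseteq E_i$ is a connected vertex-transitive graph. Its valency $w$ satisfies $w+1\ge\delta|E_i|\ge3$. By the theorem of Mader and Watkins [6, Theorem 3.4.2], its vertex connectivity is at least $2(w+1)/3$. So any two distinct $e,e'\in F$ are joined in $H$ by at least $2\delta|E_i|/3$ internally disjoint paths. These paths have at most $2|E_i|$ edges in total.

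Sum the differences of $\lambda$ along these paths and apply the Cauchy–Schwarz inequality. This gives
$$(\lambda(e)-\lambda(e'))^2\le\frac9{2\delta^2|E_i|}\sum_{g\text{ a switch in }F}\langle\lambda,b_g\rangle^2\le540\rho\,\lambda^TQ\lambda.$$
Also $\bar\lambda_F^2\le\rho\,\lambda^TJ\lambda$. Therefore $\|\lambda\|_\infty^2=O(\rho)\lambda^TQ\lambda$, and $Q$ is positive definite. For short $v$ we obtain $\langle v,\lambda\rangle^2=O(\eta)\lambda^TQ\lambda$. Now take $\lambda=Q^{-1}v$. □

We use the following form of the matrix Chernoff bound [21, Theorem 1.1].

**(MC)** Let $M_0$ be a fixed positive semidefinite matrix on $\mathbb R^E$, and let the $X_j$ be independent random positive semidefinite matrices. Suppose that $M=M_0+\sum\mathbb EX_j$ is positive definite and that always $\mathrm{tr}(M^{-1}X_j)\le r$. Then $M_0+\sum X_j\succeq M/2$, except with probability at most $|E|e^{-1/(8r)}$.

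To obtain this form, conjugate by $M^{-1/2}$ and split $M_0$ into many equal summands.

**Lemma 3** *Let $M$ be positive definite, with $v^TM^{-1}v\le r$ for all short $v$. Let the $Y_j$ be independent random short vectors with $\sum\mathbb EY_jY_j^T\preceq4M$, and put $\lambda=M^{-1}\sum(Y_j-\mathbb EY_j)$. Then $\|\lambda\|_\infty\le1/(8D)$, except with probability at most $2|E|e^{-1/(35r)}$.*

**Proof.** Fix an edge $e$ and let $v=4De$. The variables $v^TM^{-1}Y_j$ have absolute value at most $r$, and their second moments sum to at most $4r$. By Bernstein's inequality, $|\langle v,\lambda\rangle|>1/2$ has probability at most $2e^{-1/(35r)}$. Sum over $e$. □

Note that $\|\lambda\|_\infty\le1/(8D)$ implies $|\langle\lambda,v\rangle|\le1/2$ for every short $v$.

For nonnegative gadget weights $y$, let $y(\tau)$ be the total weight of the gadgets covering $\tau$. Call $y$ *admissible* if $y(\tau)\le1$ for all $\tau$. In that case define
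$$\Lambda(y)=\sum_gy_gc_g+\sum_\tau(1-y(\tau))\Pi_\tau.$$
Given points $\psi_\tau\in\Pi_\tau$, the vectors $d_g=c_g-\sum_{\tau\in T(g)}\psi_\tau$ are short. If $y$ is admissible and $0\le y'_g\le y_g-|x_g|$ for all $g$, then
$$\sum_\tau\psi_\tau+\sum_g(y_gd_g+x_gb_g)\in\Lambda(y').\tag{6}$$
Indeed, the left side equals $\sum(y_gc_g+x_gb_g)+\sum(1-y(\tau))\psi_\tau$. By (3), the vector $(y_g-y'_g)c_g+x_gb_g$ lies in $(y_g-y'_g)\sum_{\tau\in T(g)}\Pi_\tau$. Convexity of the $\Pi_\tau$ now gives (6).

The next lemma reserves the gadgets that will absorb the rounding error.

**Lemma 4** *There is a set $R$ of gadgets, no two covering the same pair, such that:*

*(i) $f^*/2+z\in\Lambda(\mathbf 1_R)$ for some $z$ that is constant on each class and has $\|z\|_\infty\le1/(4k)$;*

*(ii) $Q_R:=hJ+\sum_{g\in R}b_gb_g^T\succeq hQ/8$;*

*(iii) if $G$ is bipartite, the cycles of the lenses in $R$ span the cycle space.*

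**Proof.** We choose $R$ in two random stages. Seven events, (a)–(g), will be required. For large $C$, each has probability less than $1/10$ of being the first to fail, so all of them can hold together.

*First stage.* Put each gadget in $S$ independently with probability $p_g$, and let $\xi_g$ indicate that $g\in S$. Join two members of $S$ if they cover a common pair, and call the components *blocks*.

(a) *Every block has at most $K$ gadgets.* Explore a block starting from a pair $\tau$. In each step, take a new pair already reached and inspect the uninspected gadgets covering it. Each gadget found reaches at most one further pair. So if the block has more than $K$ gadgets, the first $K$ steps find at least $K$ of them. By (4), the number $X$ found in one step satisfies $\mathbb Ee^X\le e^{0.1}$, conditionally on the past. Summing over $\tau$, the failure probability is at most $N^2e^{-0.9K}$.

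(b) *$Q_S:=J+\sum_{g\in S}b_gb_g^T\succeq Q/2$.* This follows from (MC) and Lemma 2, with $r=O(\eta)$.

Let $d_g=c_g-\sum_{\tau\in T(g)}\varphi_\tau$. By (3) and orbit proportionality, $d_g$ has sum zero on every orbit. The vector $\sum p_gd_g$ is also $\Gamma$-invariant, and therefore it is zero. Put
$$M=Q+\sum_gp_gd_gd_g^T,\qquad\lambda=M^{-1}\sum_{g\in S}d_g.$$

(c) *$\|\lambda\|_\infty\le1/(8D)$.* This follows from Lemma 3, with $Y_g=\xi_gd_g$ and $r=O(\eta)$.

Now set
$$y_g=h\big(\xi_g+p_g-p_g\langle\lambda,d_g\rangle\big),\qquad x_g=-hp_g\langle\lambda,b_g\rangle.$$
By (c), $y_g-|x_g|\ge h\xi_g$. By (a) and (4), $y(\tau)\le h(K+1)\le1$. Expanding $M\lambda$ gives $\sum(y_gd_g+x_gb_g)=hJ\lambda$. Thus (6) yields $f^*/2+hJ\lambda\in\Lambda(h\mathbf 1_S)$. In other words, there are $\psi_\tau\in\Pi_\tau$ with
$$f^*/2+hJ\lambda=\sum_\tau\psi_\tau+h\sum_{g\in S}d'_g,\qquad d'_g=c_g-\sum_{\tau\in T(g)}\psi_\tau.\tag{7}$$

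*Second stage.* Fix $S$ and the $\psi_\tau$. Put each block independently into $S_1$ or $S_2$, with equal probabilities. Then, independently for each block in $S_1$, select at most one of its gadgets, each with probability $h$. This is possible because $hK=1/2$. Let $R$ be the set selected. No two members of $R$ cover the same pair. Define
$$M_S=hQ_S+h\sum_{g\in S}d'_g{d'_g}^T,\qquad M'=hJ+h\sum_{g\in S_2}\big(b_gb_g^T+d'_g{d'_g}^T\big).$$

(d) *$M'\succeq M_S/4\succeq hQ/8$.* We have $\mathbb EM'\succeq M_S/2\succeq hQ/4$. Apply (MC) with one summand per block. By (a) and Lemma 2, we may take $r=O(K\eta)$.

Put $\lambda'={M'}^{-1}\big(\sum_{g\in R}d'_g-h\sum_{g\in S_1}d'_g\big)$.

(e) *$\|\lambda'\|_\infty\le1/(8D)$.* Condition on $S_1$ and $S_2$. For each block in $S_1$, let $Y$ be the selected vector $d'_g$, or zero if nothing is selected. The matrices $\mathbb EYY^T$ sum to $h\sum_{g\in S_1}d'_g{d'_g}^T\preceq4M'$. Lemma 3 applies with $r=O(K\eta)$.

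Take new weights as follows. On $R$, let $y_g=1$. On $S_2$, let $y_g=h(1-\langle\lambda',d'_g\rangle)$ and $x_g=-h\langle\lambda',b_g\rangle$. Let all other $y_g$ and $x_g$ be zero. The members of $S$ covering a given pair lie in one block, so $y$ is admissible. By (e), $y_g\ge|x_g|$ on $S_2$. Expanding $M'\lambda'$ gives
$$\sum_g(y_gd'_g+x_gb_g)=h\sum_{g\in S}d'_g+hJ\lambda'.$$
By (6) and (7), we have $f^*/2+z\in\Lambda(\mathbf 1_R)$ with $z=hJ(\lambda+\lambda')$. Together with (5), this proves (i).

(f) *Statement (ii) holds.* Given $S$, the blocks contribute to $R$ independently, and each member of $S$ is selected with probability $h/2$. Hence $\mathbb EQ_R\succeq hQ_S/2\succeq hQ/4$. Apply (MC) with $r=O(K\eta)$.

(g) *Statement (iii) holds.* We use standard arguments on matroid rank; compare [3, 11]. For a set $X$ of gadgets, let $\mathrm{def}(X)$ be the codimension, in the cycle space, of the span of the cycles of its lenses. Let $R^\circ$ contain each member of $S$ independently with probability $h/2$.

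Adding a set to $X$ lowers $\mathrm{def}(X)$ by at most the sum of the decreases caused by its members separately. Consider one block. Selecting at most one of its gadgets therefore gives at least as large an expected decrease as selecting independently with the same probabilities. Changing the rule one block at a time, we get
$$\mathbb E(\mathrm{def}(R)\mid S)\le\mathbb E(\mathrm{def}(R^\circ)\mid S)$$
whenever (a) holds.

Unconditionally, $R^\circ$ contains each lens independently with probability $q/|\Gamma|$, where $q=hN/(120k)$. Reveal the lenses one $\gamma$ at a time. If the current codimension is $m$, the basis belonging to the next $\gamma$ has $m$ members that are independent modulo the current span. So each step multiplies the expected codimension by at most $1-q/|\Gamma|$. It follows that $\mathbb E\,\mathrm{def}(R^\circ)\le N^2e^{-q}$. This is less than $1/10$, since $q\ge(C/1200)\log N$. □

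## 5 Constructing the integral flow

We need Banaszczyk's theorem [1] in the following form. Any finite family of vectors of Euclidean norm at most 1 in $\mathbb R^m$ has a signed sum of maximum norm $O(\sqrt{\log 2m})$.

**Proof of Theorem 1.** Take $R$ and $z$ from Lemma 4, and let $R_0$ be the set of switches in $R$. For part (ii), choose a set $R_Z\subseteq R$ of lenses whose cycles sum to $Z$. For part (i), let $R_Z=Z=\emptyset$. Call a pair *free* if it is not covered by $R_0\cup R_Z$.

A lens covering $\tau$ has $c_g\in\Pi_\tau$. Thus Lemma 4(i) gives
$$f^*/2+z=u_0+\sum_j\psi_j,\qquad u_0=\sum_{\{e,e'\}\in R_0}(e+e')+\sum_{g\in R_Z}c_g.$$
The list $(\psi_j)$ contains one point of $\Pi_\tau$ for each free pair $\tau$, and the two points $\varphi_{s't},\varphi_{st'}$ for each switch in $R_0$.

*Rounding the $\psi_j$.* For $v\in\mathbb R^E$ and $\lambda=Q_R^{-1}v$, let $\Phi(v)$ be the vector with coordinates
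$$\langle\lambda,b_g\rangle\quad(g\in R_0),\qquad\sqrt{h/\rho}\;\bar\lambda_F\quad(F\text{ a class}).$$
The map $\Phi$ is linear and has at most $2N^2$ coordinates. By Lemmas 2 and 4(ii), every short $v$ satisfies
$$\|\Phi(v)\|_2^2=v^TQ_R^{-1}v=O(K\eta).$$
By Banaszczyk's theorem, any finite family of short vectors has a signed sum $v$ with $\|\Phi(v)\|_\infty=O(\sqrt{K\eta\log N})$. For large $C$, this is at most $1/2$.

We now round in binary, as in [13]. Write each $\psi_j$ as a convex combination of shortest paths. Approximate these by convex combinations whose coefficients are multiples of $2^{-\ell}$. For large $\ell$, this changes $\Phi(\sum\psi_j)$ by at most $1/2$ in maximum norm.

For $m=\ell,\ell-1,\dots,1$ proceed as follows. In each combination, an even number of paths have a coefficient that is an odd multiple of $2^{-m}$. Pair these paths. The difference of two paired paths is short. Sign all these differences as above, and move weight $2^{-m}$ within each pair of paths according to its sign. The coefficients stay nonnegative and become multiples of $2^{-m+1}$. The vector $\Phi(\sum\psi_j)$ changes by at most $2^{-m-1}$.

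At the end, each original $\psi_j$ has been replaced by one shortest path $P_j$. The total error $v=\sum(\psi_j-P_j)$ satisfies $\|\Phi(v)\|_\infty\le1$. With $\lambda=Q_R^{-1}v$ we have
$$v=\sum_{g\in R_0}x_gb_g+hJ\lambda,\qquad x_g=\langle\lambda,b_g\rangle\in[-1,1].$$
On a class $F$, the absolute value of $hJ\lambda$ is at most $1/(\sqrt\rho\,|F|)\le2/\sqrt{Nk}\le1/(8k)$. Put $u=u_0+\sum P_j$ and $z'=z-hJ\lambda$. Then
$$f^*/2+z'=u+\sum_{g\in R_0}x_gb_g,\tag{8}$$
where $z'$ is constant on each class and $\|z'\|_\infty\le3/(8k)$.

*Setting the switches.* The vectors $b_g$ are the columns of the incidence matrix of a directed graph on the vertex set $E$. This matrix is totally unimodular. Hence there are $x'_g\in\{-1,0,1\}$ such that each coordinate of $\sum x'_gb_g$ is the floor or the ceiling of the same coordinate of $\sum x_gb_g$.

Define $f$ as follows.

- A free pair uses its path $P_j$ in both directions.
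- The pair covered by a lens of $R_Z$ uses one of the two paths of the lens in each direction.
- For a switch $g\in R_0$, let $A$ and $B$ be the paths obtained from $\varphi_{s't}$ and $\varphi_{st'}$. Its four ordered pairs form two couples, namely $(s,t),(s',t')$ and $(t,s),(t',s')$. Each couple can be routed on $e+A$ and $e+B$, or on $B+e'$ and $A+e'$. Route $1+x'_g$ couples in the first way and $1-x'_g$ in the second. The resulting load is $2(A+B+e+e'+x'_gb_g)$.

Every ordered pair receives exactly one shortest path, and $f=2u+2\sum x'_gb_g$. Modulo 2, only the lenses contribute, so $f$ is odd exactly on $Z$. By (8),
$$f-f^*=2z'+2\sum_{g\in R_0}(x'_g-x_g)b_g.\tag{9}$$
Thus $|f(e)-f^*(e)|<2+1/k$. By (1), this difference is a multiple of $1/k_i$ for $e\in E_i$, so it is at most 2. This proves (i).

If $G$ is bipartite, then $f-f^*$ has sum zero on every class by Lemma 1(iii). So does each $b_g$. Since $z'$ is constant on each class, (9) forces $z'=0$. Hence $|f(e)-f^*(e)|<2$, which proves (ii). □

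## 6 Optimal integral uniform flows in $BB_n$

For $n\ge3$, the butterfly $BB_n$ has the vertices $(X,j)$ with $X\subseteq\mathbb Z_n$ and $j\in\mathbb Z_n$. At level $j$, a *cyclic* edge joins $(X,j)$ to $(X,j+1)$, and a *cubic* edge joins $(X,j)$ to $(X\triangle\{j\},j+1)$. The maps $(X,j)\mapsto((X+\ell)\triangle Y,j+\ell)$ form a group of automorphisms. It acts regularly on the vertices, on the cyclic edges, and on the cubic edges.

Let $F(m,a)$ be the number of binary words of length $m$ whose longest run of zeros has length $a$. Define
$$W_n=\sum_{i=0}^{n-1}\sum_{a,a'\ge0}F(i,a)\,F(n-i,a')\min\{n+i-2a,\;2n-i-2a'\}.$$

**Theorem 3** *For every $n\ge3$,*
$$\pi(BB_n)=\max\{n^22^{n-1},\lceil W_n/2\rceil\},$$
*and this value is achieved on shortest paths. As $n\to\infty$,*
$$\pi(BB_n)=\tfrac54n^22^{n-1}-n2^n\log_2n+O(n2^n).$$

**Proof.** We begin with the description of shortest paths, which follows [18, Lemma 2]. Give the edge $\{j,j+1\}$ of the cycle $C_n$ the name $j$. Walks from $(\emptyset,0)$ to $(X,i)$ correspond to walks from $0$ to $i$ in $C_n$ whose steps are labeled cyclic or cubic. The condition on the labels is that edge $j$ is labeled cubic an odd number of times exactly when $j\in X$. Such a labeling exists if and only if the walk traverses all edges of $X$.

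Let $I=\{0,\dots,i-1\}$ and $I'=\{i,\dots,n-1\}$. Let $a$ and $a'$ be the largest numbers of consecutive edges outside $X$ in $I$ and in $I'$, respectively. The edges traversed an odd number of times form either $I$ or $I'$. In the other interval, the untraversed edges are consecutive. The shortest lengths in the two cases are therefore $2n-i-2a'$ and $n+i-2a$. They are achieved by traversing one interval once, and the other twice apart from a longest gap. Thus $W_n$ is the sum of the distances from a vertex.

Put $A_n=\sum_{(X,i)}|X|=n^22^{n-1}$. Any uniform flow has average edge load at least $W_n/2$. A path to $(X,i)$ has at least $|X|$ cubic edges, so the average load of the cubic edges is at least $A_n$. This proves the lower bound.

For each target $(X,i)$, take the shorter of the two walks, preferring the one that traverses $I$ once in case of a tie. Label each edge of $X$ cubic exactly once, and label all other steps cyclic. Translate these paths by the group. The resulting integral flow has load $A_n$ on each cubic edge and $W_n-A_n$ on each cyclic edge. If $W_n\le2A_n$, it is optimal.

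Assume that $W_n>2A_n$. Count the pairs consisting of a target $(X,i)$ and an edge $j$ traversed by its walk. Let $\alpha$ and $\alpha'$ count those where $j$ is traversed once, with $j\in X$ and $j\notin X$ respectively. Let $\beta$ and $\beta'$ be the corresponding counts for edges traversed twice.

Suppose $j\notin X$ is traversed once. Adding $j$ to $X$ does not change the length of the chosen walk, and does not shorten the alternative. So the same interval is again traversed once. This gives an injection, and $\alpha'\le\alpha$. Consequently
$$W_n=\alpha+\alpha'+2\beta+2\beta'\le2(\alpha+\beta)+2\beta'=2A_n+2\beta'.$$
It remains to move $m=\lceil W_n/2\rceil-A_n\le\beta'$ units of load from every cyclic edge to every cubic edge.

Take one of the $\beta'$ pairs and relabel both traversals as cubic in all translates of its path. This moves two units. Do this for $\lfloor m/2\rfloor$ of the pairs.

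If $m$ is odd, take one further pair, with edge $j$. Its two traversals are cyclic edges $\{(U,j),(U,j+1)\}$ and $\{(U',j),(U',j+1)\}$. Here $U\ne U'$, because the walk in $BB_n$ is a path. Also $j\notin U\triangle U'$, because coordinate $j$ does not change between the traversals. Choose $j'\in U\triangle U'$. Among the translates with sources $(Y,0)$, relabel both traversals exactly when $j'\notin Y$.

The translates by $Y$ and by $Y\triangle\{j\}$ are relabeled together, and they exchange their portions between the two traversals. Loads therefore change only at level $j$. At that level, each traversal of these two translates exchanges the two cyclic edges of a 4-cycle for its two cubic edges. As $Y$ runs over the sets avoiding $j'$, the sets $Y\triangle U$ and $Y\triangle U'$ together list every subset of $\mathbb Z_n$ once. So each cyclic edge at level $j$ loses one unit, and each cubic edge at that level gains one. Apply the rotated construction to the sources $(Y,\ell)$ for every $\ell$. The loads are now $\lceil W_n/2\rceil$ and $\lfloor W_n/2\rfloor$, as required.

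For the expansion, recall that the longest run of zeros in a random word of length $m$ has mean $\log_2(m+1)+O(1)$ and variance $O(1)$ [4, Proposition V.1]. Put $\omega(m)=m-2\log_2(m+1)$, which is increasing for $m\ge2$. For fixed $i$, the mean distance to $(X,i)$ is
$$n+\min\{\omega(i),\omega(n-i)\}+O(1)=n+\omega(\min\{i,n-i\})+O(1).$$
Averaging over $i$ gives $W_n=n2^n\big(\frac54n-2\log_2n+O(1)\big)$. □

Both terms of the maximum are needed. The second is larger for large $n$, while $W_3=55$ and $\pi(BB_3)=36$.

## 7 A result on distance-transitive graphs

We use two facts about a distance-regular graph with $k\ge3$ and $D\ge3$. First, $D\le5\log_2N$ [16]. Second, if an eigenvalue other than $\pm k$ has multiplicity $m$, then $k\le(m-1)(m+2)/2$ [5]. The argument below is close in spirit to the finiteness theorem of [15].

**Theorem 4** *All but finitely many bipartite distance-transitive graphs with $k\ge3$ and $D\ge6$ have an integral uniform flow on shortest paths with congestion at most $\lceil L/|E|\rceil+1$. For even $k$, this flow can be chosen with congestion $\pi(G)=\lceil L/|E|\rceil$.*

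**Proof.** Such a graph is vertex-transitive and edge-transitive. If the size condition of Theorem 2 holds, we are done. Otherwise the diameter bound gives $N/k=O(\log^6N)$.

Take two vertices at distance 6. Their balls of radius 2 are disjoint, no edge joins the two balls, and each spans at least $k^2$ edges. By interlacing, the second largest eigenvalue $\theta$ satisfies $2k^2/N\le\theta<k$. The squares of all eigenvalues sum to $Nk$. So $\theta$ has multiplicity at most $N^3/(4k^3)=O(\log^{18}N)$. It follows that $k=O(\log^{36}N)$, and hence $N=O(\log^{42}N)$. Thus $N$ is bounded. □

We have not settled the conjecture of [9] in general. In particular, for odd valency and odd $\lceil\mu_G\rceil$, Theorem 2 leaves two possible values of $\pi(G)$.

## References

[1] W. Banaszczyk, Balancing vectors and Gaussian measures of $n$-dimensional convex bodies, Random Structures Algorithms 12 (1998), 351–360.

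[2] N. Bansal, O. Svensson, L. Trevisan, New notions and constructions of sparsification for graphs and hypergraphs, Proc. 60th IEEE Symp. on Foundations of Computer Science, 2019.

[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011), 1740–1766.

[4] P. Flajolet, R. Sedgewick, Analytic Combinatorics, Cambridge University Press, 2009.

[5] C. D. Godsil, Bounding the diameter of distance-regular graphs, Combinatorica 8 (1988), 333–343.

[6] C. Godsil, G. Royle, Algebraic Graph Theory, Springer, 2001.

[7] R. L. Graham, P. M. Winkler, On isometric embeddings of graphs, Trans. Amer. Math. Soc. 288 (1985), 527–536.

[8] S. Guo, E. X. Fang, J. Lu, Vector balancing via directional total variation, arXiv:2609.11189, 2026.

[9] M. C. Heydemann, J. C. Meyer, D. Sotteau, On forwarding indices of networks, Discrete Appl. Math. 23 (1989), 103–123.

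[10] X. Hou, J.-M. Xu, M. Xu, The forwarding indices of wrapped butterfly networks, Networks 53 (2009), 329–333.

[11] D. R. Karger, Random sampling and greedy sparsification for matroid optimization problems, Math. Programming 82 (1998), 41–81.

[12] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, V. V. Vazirani, Global wire routing in two-dimensional arrays, Algorithmica 2 (1987), 113–129.

[13] L. Lovász, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, European J. Combin. 7 (1986), 151–160.

[14] H. Mokhtar, S. Zhou, Recursive cubes of rings as models for interconnection networks, arXiv:1602.07374.

[15] J. Park, J. H. Koolen, G. Markowsky, There are only finitely many distance-regular graphs with valency $k$ at least three, fixed ratio $k_2/k$ and large diameter, arXiv:1012.2632.

[16] L. Pyber, A bound for the diameter of distance-regular graphs, Combinatorica 19 (1999), 549–553.

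[17] V. Rödl, A. Ruciński, E. Szemerédi, A Dirac-type theorem for 3-uniform hypergraphs, Combin. Probab. Comput. 15 (2006), 229–251.

[18] F. Shahrokhi, L. A. Székely, Constructing integral uniform flows in symmetric networks with application to the edge-forwarding index problem, manuscript of August 29, 1998; published in Discrete Appl. Math. 108 (2001).

[19] P. Solé, The edge-forwarding index of orbital regular graphs, Discrete Math. 130 (1994), 171–176.

[20] D. A. Spielman, N. Srivastava, Graph sparsification by effective resistances, SIAM J. Comput. 40 (2011), 1913–1926.

[21] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012), 389–434.

[22] J.-M. Xu, M. Xu, The forwarding indices of graphs – a survey, Opuscula Math. 33 (2013), 345–372; conjecture numbering as in arXiv:1204.2604.
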